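\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{On polynomial statistics that are independent of the sample mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
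\maketitle

\begin{abstract}
We study the parent distributions for which the mean of a random sample of
fixed size is independent of a non-degenerate polynomial statistic. For
statistics of degree at most two we give the complete answer: the parent is
normal and the statistic is translation invariant. No moments are assumed and
no condition is placed on the coefficients. In particular, the theorem covers
forms of zero trace, whose first three conditional moments can be constant
under a non-normal parent. In higher degree we obtain two partial results. For
an arbitrary polynomial, an infinitely divisible parent must be normal. For a
translation invariant form containing a pure power of one observation, the
characteristic function is entire, and the parent is normal unless this
function has a zero in every disc of some fixed radius.
\end{abstract}

\section{Introduction}
\label{sec.intro}

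Consider a random sample of fixed size $n\ge2$. The sample mean is independent
of the sample variance only when the parent is normal. This was proved by
\citet{Geary1936} and \citet{Lukacs1942} under moment assumptions, and by
\citet{KS1949} in general. Under normality, however, the mean is independent of
every translation invariant statistic. It is an old problem to decide whether
any non-degenerate polynomial can replace the sample variance in the converse;
see \citet{LL1964} and \citet[Chapter~4]{KLR1973}.

For quadratic statistics, \citet{Lukacs1952} treated the symmetric and
homogeneous case. Non-symmetric forms can be handled by regression when their
matrix has non-zero trace \citep{LL1960,LL1964}. For higher degrees,
\citet{Zinger1958} showed, under a condition on the pure powers in the
polynomial, that the characteristic function is entire. The method of
\citet{Linnik1956} then excludes its zeros, provided that a certain auxiliary
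polynomial has no positive integer root. Along these lines, \citet{LLN1960}
obtained the characterization for the $k$th sample central moment when $n-1$
does not divide $(k-1)!$. Another approach, based on an integral equation of
Anosov, applies to definite statistics and to parents with a regular density;
see \citet{HuLin2021}.

\citet{APP2018} gave a limiting version of these results. Among distributions
with all moments finite, normality is characterized by the asymptotic
independence of the mean and all sample central moments, and no finite number
of them is enough. Here we return to the exact problem, in which a single
statistic is expected to suffice, and we solve it in degree two.

Section~\ref{sec.notation} fixes the notation, and
Section~\ref{sec.motivation} describes the difficulty and lists the results.
Section~\ref{sec.conjugate} introduces the conjugate family and treats
infinitely divisible parents. The main theorem, on quadratic statistics, is
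proved in Section~\ref{sec.quadratic}. Forms of higher degree are the subject
of Section~\ref{sec.higher}. Three auxiliary lemmas are proved in the Appendix.

\section{Notation and Terminology}
\label{sec.notation}

Throughout, $n\ge2$ is fixed, $X$ is a non-degenerate random variable, and
$\bX=(X_1,\ldots,X_n)'$ consists of independent copies of $X$. We put
$S=X_1+\cdots+X_n$ and $\bar X_n=S/n$. The unit vectors of $\R^n$ are
$e_1,\ldots,e_n$, their sum is $\one$, and $\bZ$ is a standard normal vector in
$\R^n$.

A real polynomial $T$ on $\R^n$ is \emph{translation invariant} if
$T(x+t\one)=T(x)$ for all $x$ and $t$. A \emph{form} is a homogeneous
polynomial. A form \emph{contains a pure power} if $T(e_i)\ne0$ for some $i$.
Our basic hypothesis is
\begin{equation}
\tag{I}\label{I}
T(\bX)\ \text{is non-degenerate and independent of}\ \bar X_n .
\end{equation}
It is unaffected by an affine change of $X$, if $T$ is changed accordingly.

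Let $f(z)=\E e^{zX}$, $K=\log f$ and
$\Theta=\{\theta\in\R\colon f(\theta)<\infty\}$. For $\theta\in\Theta$, the
\emph{conjugate} distribution has density $e^{\theta x}/f(\theta)$ with respect
to the law of $X$. The symbols $\PP_\theta$, $\E_\theta$ and $\Var_\theta$
refer to a sample from it. In the interior of $\Theta$, its $j$th cumulant is
$K^{(j)}(\theta)$, and we write
\[
\mu=\mu(\theta)=K'(\theta),\qquad u=u(\theta)=K''(\theta),\qquad
\sigma^2=u(0).
\]
If $f$ is entire, the derivatives of $K$ are meromorphic in $\C$, and $X$ is
normal exactly when $u$ is constant. The letter $C$ denotes a positive constant
that may change from line to line.

We shall use the Darmois--Skitovich theorem \citep[Chapter~3]{KLR1973}: if
$W_1,\ldots,W_n$ are independent, and $\sum a_iW_i$ is independent of
$\sum W_i$, then $W_i$ is normal or degenerate whenever $a_i\neq0$.

\section{Motivation and contributions}
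\label{sec.motivation}

Let $Q(x)=x'Ax$ be a translation invariant quadratic form. Independence of
$Q(\bX)$ and $\bar X_n$ makes $\E_\theta Q(\bX)=u(\theta)\tr A$ constant, and
the classical proof ends there. This says nothing when $\tr A=0$, that is, when
$Q$ is an unbiased estimator of zero. Such statistics are common. The
difference of two sample variances is one, and so is the difference of the
between-groups and within-groups mean squares in a one-way layout.

Passing to the next conditional moments does not remove the difficulty. For
some forms of zero trace there are non-normal parents, built from theta
functions, under which the first three conditional moments given the mean are
constant (Remark~\ref{rem.three}). In higher degree there is a related
obstacle. When the degree exceeds $n$, the leading-term comparison in Linnik's
method can never exclude a simple zero of $f$.

The results of this paper are the following.
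\begin{enumerate}
\item If $T$ has degree at most two and satisfies \eqref{I}, then $X$ is normal
and $T$ is translation invariant (Theorem~\ref{th.quadratic}). To our
knowledge, the case of zero trace has not been settled before. Its proof uses
the whole distribution of the statistic.

\item If $T$ is any polynomial satisfying \eqref{I} and $X$ is infinitely
divisible, then $X$ is normal (Theorem~\ref{th.id}).

\item If $T$ is a translation invariant form that contains a pure power and
satisfies \eqref{I}, then one sufficiently large zero-free disc of $f$,
anywhere in the plane, forces normality. So does the existence of a limit of
$u$ at either end of the real line (Theorem~\ref{th.higher}). No relation
between the degree and the sample size is needed.
\end{enumerate}
In degree three and above, we do not obtain the characterization without a side
condition on the parent.

\section{The conjugate family and infinitely divisible parents}
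\label{sec.conjugate}

The first lemma needs no assumption on the coefficients of $T$. Its proof is in
the Appendix.

\begin{lemma}
\label{lem.conj}
Let $T$ be a polynomial satisfying \eqref{I}.
\begin{enumerate}
\item[(a)] Under every $\PP_\theta$, $\theta\in\Theta$, the statistic $T(\bX)$
is independent of $S$, and its law does not depend on $\theta$.
\item[(b)] $\Theta$ is an open interval.
\item[(c)] $X$ is unbounded above and below, and $\mu$ maps $\Theta$ onto $\R$.
\item[(d)] If $u$ is bounded on $\Theta$, then $f$ is entire, and each
$K^{(j)}$, $j\ge2$, is bounded on $\R$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{th.id}
If $X$ is infinitely divisible and some polynomial $T$ satisfies \eqref{I},
then $X$ is normal.
\end{theorem}

\begin{proof}
Suppose that the L\'evy measure $\nu$ is non-zero. After a reflection,
$\nu([\ell,\infty))>0$ for some $\ell>0$. The conjugate law is infinitely
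divisible with L\'evy measure $e^{\theta x}\nu(dx)$, and a positive $\theta$
belongs to $\Theta$ exactly when
$\Lambda(\theta)=\int_{[\ell,\infty)}e^{\theta x}\nu(dx)$ is finite
\citep[Theorem~25.17]{Sato1999}. Since $\Theta$ is open,
$\Lambda(\theta)\to\infty$ as $\theta\uparrow\sup\Theta$.

The conjugate law has as a convolution factor the sum of
$N=\lfloor\Lambda(\theta)\rfloor$ independent, identically distributed compound
Poisson variables of rate one. Each of them is zero with probability $e^{-1}$
and at least $\ell$ otherwise. By the Kolmogorov--Rogozin inequality
\citep[Chapter~2]{Petrov1995}, such a sum gives mass at most $CN^{-1/2}$ to any
interval of length $\ell/2$. Hence, as $\theta\uparrow\sup\Theta$,
\begin{equation}
\label{spread}
\sup_x\PP_\theta(|X-x|\le L)\to0\quad\text{for every }L>0 .
\end{equation}

We claim that $|T(\bX)|\to\infty$ in probability for every non-constant
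polynomial $T$, and use induction on the number of variables. Suppose that $T$
has degree $j\ge1$ in $x_1$. Its leading coefficient is a non-zero polynomial
in the other variables, so its modulus exceeds some $c>0$ with probability
tending to one. On that event, $|T(\bX)|\le L$ places $X_1$ within
$(L/c)^{1/j}$ of one of $j$ complex numbers determined by the other
observations. By \eqref{spread}, this has vanishing probability. The claim
follows, and it contradicts Lemma~\ref{lem.conj}(a).
\end{proof}

\section{Quadratic statistics and a characterization of normality}
\label{sec.quadratic}

In this section $Q(x)=x'Ax+b'x$, where $A=(a_{ij})$ is a real symmetric matrix
and $b\in\R^n$. This polynomial is translation invariant exactly when
$A\one=0$ and $b'\one=0$.

\begin{theorem}
\label{th.quadratic}
Assume that $Q(\bX)$ is non-degenerate. Then $Q(\bX)$ is independent of
$\bar X_n$ if and only if $X$ is normal, $A\one=0$ and $b'\one=0$.
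\end{theorem}

\begin{remark}
The non-degeneracy assumption excludes very little. Suppose that $Q$ is not
constant but $Q(\bX)$ is. Mixed differences over two support points show that
$A$ is diagonal. Each $a_{ii}x^2+b_ix$ is then constant on the support, so $X$
takes only two values. In particular, the assumption holds automatically for
every non-constant translation invariant $Q$.
\end{remark}

Suppose that $Q$ satisfies \eqref{I}, and let $\tau^2=\Var Q(\bX)>0$. Put
$a=A\one$, $\beta=b+2\mu a$ and $\bY=\bX-\mu\one$. Then
$Q(\bX)=Q(\mu\one)+\beta'\bY+\bY'A\bY$, and Lemma~\ref{lem.conj}(a) gives, for
all $\theta\in\Theta$,
\begin{align}
\label{mean}
\E Q(\bX)&=Q(\mu\one)+u\tr A,\\
\label{var}
\tau^2&=2u^2\sum_{i\ne j}a_{ij}^2+\sum_i\Var_\theta(a_{ii}Y_i^2+\beta_iY_i).
\end{align}

The proof has three steps. We show first that $a=0$, then that a non-normal
parent must come from a theta function, and finally that no such parent
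satisfies \eqref{I}.

\begin{proposition}
\label{prop.invariant}
If $Q$ satisfies \eqref{I}, then $A\one=0$.
\end{proposition}

\begin{proof}
Assume that $a\ne0$.

\smallskip\noindent
\emph{Step 1: $u\le C/\mu^2$ when $|\mu|$ is large.}
If $A$ is not diagonal, \eqref{var} shows that $u$ is bounded, and then so is
$\Var_\theta(Y_i^2)$, by Lemma~\ref{lem.conj}(d). Using \eqref{var} again, we
see that $\beta_i^2u$ is bounded. It remains to choose $i$ with $a_i\ne0$.

If $A$ is diagonal, choose $i$ with $a_{ii}\ne0$, and put $U=X+b_i/(2a_{ii})$
and $\rho=(\E_\theta U^2)^{1/2}$. Then $\rho\ge|\mu|-C$, and
$\Var_\theta(U^2)\le C$ by \eqref{var}. Let $\theta\ge0$. On $\{U\ge0\}$ we
have $(U-\rho)^2\le(U^2-\rho^2)^2/\rho^2$. The conditional law of $U$ given
$U<0$ increases stochastically with $\theta$, so
$\E_\theta(U^2\mid U<0)\le C_0$ for a constant $C_0$. For large $\rho$ it
follows that
\[
\E_\theta[(U-\rho)^2\mid U<0]\le2C_0+2\rho^2,\qquad
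\E_\theta[(U^2-\rho^2)^2\mid U<0]\ge(\rho^2-C_0)^2 .
\]
Hence $u\le\E_\theta(U-\rho)^2\le3\Var_\theta(U^2)/\rho^2$ for large $\rho$.
The case $\theta\le0$ is symmetric.

\smallskip\noindent
\emph{Step 2: $Q(\bX)$ is normal.}
By Step~1 and Lemma~\ref{lem.conj}, $\Theta=\R$ and $\mu^3$ is a Lipschitz
function of $\theta$. Under $\PP_\theta$, the second derivative of the cumulant
generating function of $W_i=\mu Y_i$ is $s\mapsto\mu^2u(\theta+s\mu)$. The
Lipschitz property gives $\mu(\theta+s\mu)/\mu\to1$ as $|\theta|\to\infty$,
uniformly for $|s|\le1$. This second derivative is therefore bounded for
$|s|\le1$ and large $|\theta|$. Thus every sequence with $|\theta|\to\infty$
has a subsequence along which $\bW=(W_1,\ldots,W_n)'$ converges in law, with
all its moments, to a vector $\bW^*$ with independent, identically distributed
components. Now
\[
Q(\bX)-\E Q(\bX)=(\beta/\mu)'\bW+\bW'A\bW/\mu^2-u\tr A .
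\]
Hence $2a'\bW^*$ has the law of the left side and is independent of
$\sum W_i^*$. By the Darmois--Skitovich theorem, $\bW^*$ is normal.
Consequently $Q(\bX)$ is normal, and $4|a|^2\mu^2u\to\tau^2$ as
$|\theta|\to\infty$.

\smallskip\noindent
\emph{Step 3: an algebraic identity.}
The derivative $3\mu^2u$ of $\mu^3$ has a positive limit. Rescaling $X$ and
$Q$, we may assume that this limit is $1$ and that $\tau=1$. Then
$K(\theta)\sim\frac34|\theta|^{4/3}$ as $|\theta|\to\infty$. For $z\in\R^n$
this gives
\[
N^{-4}\log\E e^{N^3z'\bX}\to\tfrac34\sum_i|z_i|^{4/3}\qquad(N\to\infty).
\]
The limit is finite and differentiable. By the G\"artner--Ellis theorem
\citep[Theorem~2.3.6]{DZ1998}, $\bX/N$ satisfies the large deviation principle
with speed $N^4$ and rate function $\frac14\sum x_i^4$. On the other hand,
independence and Step~2 give, for real $t$ and $s$,
\[
N^{-4}\log\E\exp\{tN^2Q(\bX)+sN^3S\}\to\tfrac12t^2+\tfrac34n|s|^{4/3}.
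\]
With $x=\bX/N$ and $s=1$, the exponent equals
$N^4(t\,x'Ax+t\,b'x/N+\sum x_i)$. Apply Varadhan's lemma
\citep[Theorem~4.3.1]{DZ1998} to the pair $(\bX/N,1/N)$. Its moment condition
is the last display at $(2t,2)$. We obtain
\begin{equation}
\label{tropical}
\max_{x\in\R^n}\Big\{t\,x'Ax+\sum_ix_i-\tfrac14\sum_ix_i^4\Big\}
=\tfrac12t^2+\tfrac34n,\qquad t\in\R .
\end{equation}

A maximizer satisfies
\begin{equation}
\label{critical}
x_i^3=1+2t(Ax)_i,\qquad i=1,\ldots,n .
\end{equation}
Near $(x,t)=(\one,0)$, the implicit function theorem gives a unique solution
$x(t)$, which is analytic and algebraic in $t$. The maximizers tend to $\one$
as $t\to0$, so $x(t)$ is the maximizer for small $t$. Differentiating
\eqref{tropical} gives $x'Ax=t$. Multiplying \eqref{critical} by $x_i$ and
summing gives $\sum x_i^4=\sum x_i+2t^2$. Substitution in \eqref{tropical} now
yields $\sum x_i=n$, so that
\begin{equation}
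\label{quartic}
\sum_ix_i(t)^4=n+2t^2 .
\end{equation}

\smallskip\noindent
\emph{Step 4: a parity argument.}
Let $\Gamma$ be the smooth projective real curve with function field
$\R(t,x_1(t),\ldots,x_n(t))$. Its real points form a disjoint union of circles,
and \eqref{critical} and \eqref{quartic} hold identically on $\Gamma$. The
germ $x(t)$ defines a real point $p_0$ at which $t$ has a simple zero. Along
the circle through $p_0$, the function $t$ must change sign a second time.

At a real point there is no cancellation between the leading terms of the
$x_i^4$. So the order of a pole of $\sum x_i^4$ is divisible by four, and, by
\eqref{quartic}, every real pole of $t$ has even order. The second change of
sign therefore occurs at a real zero $p_1\ne p_0$ of $t$. At $p_1$ the $x_i$
are finite by \eqref{quartic}, and equal to $1$ by \eqref{critical}. By local
uniqueness, near $p_1$ they are given by the same power series in $t$ as near
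$p_0$. Thus $p_1$ and $p_0$ define the same place of the function field, a
contradiction.
\end{proof}

For $h>0$, let
\[
\vartheta(z)=\sum_{k\in\Z}e^{-hk^2/2+\ii kz}.
\]
We use the following standard facts \citep[Chapters~20 and~21]{WW1927}. The
function $\vartheta$ is positive on $\R$ and has period $2\pi$, and
$\vartheta(z+\ii h)=e^{h/2-\ii z}\vartheta(z)$. Its zeros are simple and form
the set $\pi+\ii h/2+2\pi\Z+\ii h\Z$. Moreover,
$(\log\vartheta)''(z)+\wp(z-\pi-\ii h/2)$ is constant, where $\wp$ is the
Weierstrass function with periods $2\pi$ and $\ii h$.

\begin{definition}
We say that $X$ has a \emph{theta distribution} if
\[
f(z)=e^{vz^2/2}\,[\vartheta(z)/\vartheta(0)]^r
\]
for some $h>0$, some real $v$ and some positive integer $r$.
\end{definition}

For such a distribution,
\begin{equation}
\label{theta.facts}
vh\ge r\qquad\text{and}\qquad u(0)\ne u(\pi).
\end{equation}
The first relation is the inequality $|f(\ii h)|\le1$. The second holds because
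$\wp$ takes distinct values at distinct half-periods.

\begin{proposition}
\label{prop.theta}
Suppose that $Q$ satisfies \eqref{I}, with $A\ne0$ and $A\one=0$. Then
$b'\one=0$. If $X$ is not normal, an affine image of one of its conjugate laws
is a theta distribution.
\end{proposition}

\begin{proof}
The matrix $A$ is not diagonal, so $u$ is bounded by \eqref{var}. By
Lemma~\ref{lem.conj}(d), $f$ is entire and all derivatives of $u$ are bounded
on $\R$. Equation \eqref{mean} says that $\mu\,b'\one+u\tr A$ is constant.
Since $\mu$ is unbounded, $b'\one=0$.

Assume that $u$ is not constant. With $\alpha=\sum a_{ii}^2$ and
$\delta=\sum a_{ii}b_i$, equation \eqref{var} becomes
\begin{equation}
\label{ode}
\alpha u''+2\delta u'+V'(u)=0,\qquad
V(y)=\tfrac23\tr(A^2)\,y^3+\tfrac12|b|^2y^2-\tau^2y .
\end{equation}
Here $\alpha>0$, for otherwise $\delta=0$ and $V'(u)\equiv0$. The function $V'$
is strictly increasing on $[0,\infty)$ and has exactly one zero $u_+$ there.
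The energy $\mathcal E=\alpha u'^2/2+V(u)$ is bounded and satisfies
$\mathcal E'=-2\delta u'^2$.

Suppose that $\delta\ne0$. Then $u'$ is square integrable. Since its
derivatives are bounded, $u'$ and $u''$ tend to zero at $\pm\infty$, and so
$u\to u_+$ at both ends. The monotone function $\mathcal E$ has equal limits at
$\pm\infty$, which forces $u'\equiv0$. Hence $\delta=0$, the energy is
constant, and
\[
\alpha u'^2=2[\mathcal E-V(u)].
\]

The numbers $\inf u$ and $\sup u$ are distinct non-negative roots of the cubic
$\mathcal E-V$. They are simple, because $u_+$ lies strictly between them.
Thus the cubic has three distinct real roots, and
\[
u(z)=c_0-r\wp(z-z_0),\qquad r=3\alpha/\tr(A^2),
\]
for a Weierstrass function with a rectangular period lattice. As $u$ is real
and bounded on $\R$, the imaginary part of $z_0$ is half an imaginary period,
modulo periods. Rescale $X$ so that the periods are $2\pi$ and $\ii h$, and
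pass to the conjugate law for which $z_0=\pi+\ii h/2$.

Since $u=(f'/f)'$, the zeros of $f$ are those of $\vartheta$, each with
multiplicity $r$. In particular $r$ is a positive integer. Also
$(\log f-r\log\vartheta)''$ is a real constant $v$. A translation of $X$
removes the linear term.
\end{proof}

\begin{remark}
\label{rem.three}
Theta distributions exist, and they can satisfy \eqref{ode}. If $v>0$ and
$vh>1$, the positive function
\[
e^{-x^2/(2v)}\sum_{k\in\Z}e^{-(h-1/v)k^2/2+\ii kx/v}
\]
is proportional to the density of a theta distribution with $r=1$. For
$v=\frac1{12}-2\sum_{j\ge1}j/(e^{jh}-1)$ we have $u(z)=-\wp(z-\pi-\ii h/2)$, so
that $u''+6u^2$ is constant. This choice satisfies $vh>1$ for large $h$.

Now take $n=3$ and $Q(x)=(x_1-x_2)(x_1+x_2-2x_3)$. Then
$\E_\theta Q(\bX)^2=2u''+12u^2$ is constant, and so is $\E[Q(\bX)^2\mid S]$, by
uniqueness of Laplace transforms. The odd conditional moments vanish, because
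$Q$ changes sign when $x_1$ and $x_2$ are exchanged.
\end{remark}

To exclude the theta distributions we use the near-periodicity of a theta
series at a boundary point of its domain of convergence. The idea was suggested
by the role of modular transformations in Ax--Lindemann theorems
\citep{PT2014}, but we need only the following elementary lemma, proved in the
Appendix.

\begin{lemma}
\label{lem.rec}
Let $B$ be a real $M\times M$ matrix and $\omega\in\R^M$. There is a sequence
of pairs $(y,\gamma)\in\R\times(2\Z)^M$ along which $y\to\infty$,
$\gamma+y\omega\to0$, and all entries of $yB$ and of $yB\gamma$ tend to zero
modulo $2\pi$.
\end{lemma}

\begin{proposition}
\label{prop.exclude}
Let $X$ have a theta distribution, and let $Q$ be translation invariant with
$A\ne0$. Then $\E_0Q(\bX)^m\ne\E_\pi Q(\bX)^m$ for some $m\ge1$.
\end{proposition}

\begin{proof}
Assume that all these moments agree.

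\smallskip\noindent
\emph{Step 1: a series for the moments.}
For $k=(k_{ij})\in\R^{n\times r}$, let $\xi(k)\in\R^n$ be the vector of its row
sums. By \eqref{theta.facts},
\begin{equation}
\label{rows}
|\xi(k)|^2\le r|k|^2\le vh|k|^2 .
\end{equation}
The product $\prod_if(z_i)$ is a constant multiple of
\[
\sum_{k\in\Z^{n\times r}}\exp\{-h|k|^2/2+v\,z'z/2+\ii\,\xi(k)'z\}.
\]
Let $H$ be a translation invariant polynomial. Apply the operator
$H(\partial/\partial z)$ term by term, at $z=0$ and at $z=\pi\one$. This gives
\begin{equation}
\label{difference}
\E_0H(\bX)-\E_\pi H(\bX)
=\sum_{k\in\Z^{n\times r}}w(k)\,\E H\big(\sqrt v\,\bZ+\ii\xi(k)\big),
\end{equation}
where
\[
w(k)=e^{-h|k|^2/2}\,\chi(k),\qquad
\chi(k)=\vartheta(0)^{-nr}-(-1)^{\sum k_{ij}}\,\vartheta(\pi)^{-nr}.
\]
Taking $H=1$ shows that $\sum w(k)=0$.

Multiply $Q$ by a non-zero constant so that the largest eigenvalue of $A$ is
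$1/(2v)$. Let $\Pi_\lambda$ be the spectral projections of $A$, let $\Pi$ be
the one for the largest eigenvalue, and put $c=v\Pi b$. Note that $\Pi\one=0$.
A Gaussian integration gives, for small $|t|$,
\begin{equation}
\label{gauss}
\E e^{tQ(\sqrt v\bZ+\ii\xi)}
=\E e^{tQ(\sqrt v\bZ)}\,\exp\Big\{\frac{t}{1-t}L(\xi)+R_t(\xi)\Big\},
\end{equation}
where
\[
L(\xi)=\frac{-|\Pi\xi|^2+2\ii\,c'\xi}{2v},\qquad
R_t(\xi)=\sum_{\lambda<1/(2v)}
\frac{t\,(-\lambda|\Pi_\lambda\xi|^2+\ii\,b'\Pi_\lambda\xi)}{1-2v\lambda t}.
\]

\smallskip\noindent
\emph{Step 2: a function of two variables.}
Let $\Omega\subset\C$ be a convex open neighbourhood of $[0,1]$ on which
$\re(1-2v\lambda t)>0$ for every eigenvalue $\lambda<1/(2v)$. Define
\[
\Phi(s,t)=\sum_{k\in\Z^{n\times r}}\chi(k)\,e^{G_{s,t}(k)},\qquad
G_{s,t}(k)=-\tfrac h2|k|^2+sL(\xi(k))+R_t(\xi(k)).
\]
For $t\in\Omega$,
\[
\re\frac{\lambda t}{1-2v\lambda t}
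=\frac1{2v}\Big(\re\frac1{1-2v\lambda t}-1\Big)>-\frac1{2v}.
\]
Hence, by \eqref{rows}, on each compact subset of $\{\re s>-1\}\times\Omega$ we
have
\begin{equation}
\label{dominate}
\re G_{s,t}(k)\le-\varepsilon|k|^2+C|k|
\end{equation}
for some $\varepsilon>0$. So $\Phi$ is holomorphic on that domain.

By \eqref{difference} and \eqref{gauss}, the derivatives at $t=0$ of
$\E e^{tQ(\sqrt v\bZ)}\,\Phi(t/(1-t),t)$ are the differences
$\E_0Q(\bX)^m-\E_\pi Q(\bX)^m$, which vanish. Since $\re\{t/(1-t)\}>-1$ exactly
when $\re t<1$, analytic continuation gives
\begin{equation}
\label{curve}
\Phi\big(t/(1-t),\,t\big)=0,\qquad t\in\Omega,\ \re t<1 .
\end{equation}
However, $\Phi$ is not identically zero. Indeed, \eqref{difference} with
$H(x)=|\Pi x+c|^2/(2v)$, together with \eqref{theta.facts}, gives
\[
\frac{\partial\Phi}{\partial s}(0,0)=\sum_kw(k)L(\xi(k))
=\frac{\rank\Pi}{2v}\,[u(0)-u(\pi)]\ne0 .
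\]
Let $q\ge0$ be the least integer for which $\partial_t^q\Phi(\cdot,1)$ does not
vanish identically, and fix $s_0>0$ with $\partial_t^q\Phi(s_0,1)\ne0$. Every
function $\Phi(s,\cdot)$ vanishes to order at least $q$ at $t=1$, and
$\Phi(s_0,\cdot)$ vanishes to order exactly $q$.

\smallskip\noindent
\emph{Step 3: recurrence.}
Identify $\R^{n\times r}$ with $\R^{nr}$. Let $B$ be the symmetric matrix with
$k'Bk=|\Pi\xi(k)|^2/(2v)$, and define $\omega$ by
$\omega_{ij}=c_i/(vh+s_0r)$. Take $(y,\gamma)$ along the sequence of
Lemma~\ref{lem.rec}, and put $\eta=\gamma+y\omega$, so that $\eta\to0$.

We compute $G_{s_0+\ii y,\,t}(k+\gamma)-G_{s_0,t}(k)$, ignoring terms that
depend on neither $k$ nor $t$. Write $\xi=\xi(k)$. Up to errors
$O(|\eta|(1+|k|))$, locally uniform in $t$, the contributions are as follows.
\begin{itemize}
\item The term $-h|k|^2/2$ contributes $yh\,c'\xi/(vh+s_0r)$.
\item The term $s_0L$ contributes $ys_0r\,c'\xi/[v(vh+s_0r)]$.
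\item The new term $\ii yL$ contributes
$-y\,c'\xi/v-\ii y(k'Bk+2\gamma'Bk)$.
\item The term $R_t$ contributes nothing, because $\xi(\omega)$ lies in the
range of $\Pi$ and $R_t$ is invariant under translation by that subspace.
\end{itemize}
The multiples of $c'\xi$ cancel. By Lemma~\ref{lem.rec},
$\exp\{-\ii y(k'Bk+2\gamma'Bk)\}\to1$ for each integer array $k$. Also
$\chi(k+\gamma)=\chi(k)$, as $\gamma$ has even entries. Shift the index of
summation by $\gamma$, and use dominated convergence, which \eqref{dominate}
justifies. We obtain non-zero constants $C_y$ such that
\begin{equation}
\label{return}
C_y\,\Phi(s_0+\ii y,\,t)\to\Phi(s_0,t)
\quad\text{locally uniformly in }t\in\Omega .
\end{equation}

The function on the left vanishes to order at least $q$ at $t=1$. By
\eqref{curve}, for large $y$ it has a further zero at
$t_y=1-1/(1+s_0+\ii y)$. Here $t_y\ne1$ and $t_y\to1$. By Hurwitz's theorem,
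the limit in \eqref{return} vanishes to order at least $q+1$ at $t=1$. This
contradicts the choice of $s_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.quadratic}]
For a normal parent, $\bar X_n$ is independent of $\bX-\bar X_n\one$, which
proves sufficiency. Conversely, assume \eqref{I}. If $A=0$, the
Darmois--Skitovich theorem shows that $X$ is normal, and the vanishing of the
covariance gives $b'\one=0$. If $A\ne0$, Propositions~\ref{prop.invariant}
and~\ref{prop.theta} show that $Q$ is translation invariant.

If $X$ were not normal, Proposition~\ref{prop.theta} and
Lemma~\ref{lem.conj}(a) would give a theta distribution satisfying \eqref{I},
for a translation invariant statistic with non-zero quadratic part. That
statistic would have the same law under $\PP_0$ and $\PP_\pi$, contrary to
Proposition~\ref{prop.exclude}.
\end{proof}

\section{Forms of higher degree}
\label{sec.higher}

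In this section $T$ is a translation invariant form of degree $d\ge2$ that
contains a pure power. For $n\ge3$, every product of sample central moments is
of this kind, since the $k$th sample central moment takes the value
$(n-1)[(n-1)^{k-1}+(-1)^k]/n^{k+1}$ at $e_1$. The same is true of any linear
combination of such products of equal degree that does not vanish at $e_1$.

If $x\ne y$ are support points of $X$, the support of $T(\bX)$ contains $0$ and
each $(x-y)^dT(e_i)$. So $T(\bX)$ is automatically non-degenerate.

\begin{theorem}
\label{th.higher}
Let $T$ be a translation invariant form of degree $d\ge2$ containing a pure
power. There are constants $\varepsilon_T,C_T>0$, depending only on $T$, with
the following property. If $T(\bX)$ is independent of $\bar X_n$, then $f$ is
entire, and each of the following conditions implies that $X$ is normal:
\begin{enumerate}
\item[(a)] there is a point $z\in\C$ with $f(z)\ne0$ and
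$|K^{(j)}(z)|<\varepsilon_T|K''(z)|^{j/2}$ for $j=3,\ldots,2d$;
\item[(b)] some closed disc of radius $C_T/\sigma$ contains no zero of $f$;
\item[(c)] $u(\theta)$ has a limit as $\theta\to+\infty$ or as
$\theta\to-\infty$.
\end{enumerate}
\end{theorem}

With $z=0$, part (a) says that no non-normal solution has its first $2d$
standardized moments close to the normal ones. By part (b), the zeros of a
non-normal solution would have to fill the whole plane, as those of a theta
function do.

The first ingredient is a moment inequality, proved in the Appendix.

\begin{lemma}
\label{lem.moment}
There is a constant $c_T>0$ such that $\E T(\bX)^2\ge c_T(\Var X)^d$ for every
parent with $\E X^{2d}<\infty$.
\end{lemma}

The second describes the effect of a small departure from normality. For
$m\ge1$, define
\[
P_m(\zeta)=\zeta^{-2}\sum_{i=1}^n
\big[\E T(\bZ+\zeta e_i)^m-\E T(\bZ)^m\big]
=\sum_{j\ge2}g_{m,j}\,\zeta^{j-2},
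\]
where $g_{m,j}=\frac1{j!}\sum_i\E(\partial_i^jT^m)(\bZ)$. The term with $j=1$
is absent by translation invariance.

The next lemma is proved by reduction modulo a prime. This device has been used
for other vanishing problems for moments by \citet{EWZ2011} and
\citet{DEZ2017}.

\begin{lemma}
\label{lem.coprime}
The polynomials $P_1,P_2,\ldots$ have no common zero in $\C$.
\end{lemma}

\begin{proof}
By homogeneity and Gaussian integration by parts, $P_2(0)=d\,\E T(\bZ)^2>0$.
Suppose that $\zeta\ne0$ is a common zero, and put
\[
\Delta=\sum_iT(\zeta e_i)^2=\zeta^{2d}\sum_iT(e_i)^2\ne0 .
\]
Let $\mathcal R$ be the subring of $\C$ generated by $1/2$, $\zeta$, $1/\Delta$
and the coefficients of $T$, and let $\mathfrak m$ be a maximal ideal of
$\mathcal R$. A field that is finitely generated as a ring is finite. So
$\mathcal R/\mathfrak m$ has prime characteristic $p$, and $p$ is odd.

The moments of a standard normal variable are integers. For $j\ge1$, the moment
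of order $pj$ is either $0$ or $(pj-1)!!$, and in both cases it is divisible by
$p$. If $H=\sum h_\alpha x^\alpha$ has coefficients in $\mathcal R$, then
$H^p\equiv\sum h_\alpha^px^{p\alpha}$ modulo $p$. Hence
\[
\E H(\bZ)^p\equiv H(0)^p\pmod{\mathfrak m}.
\]
Apply this to $H(x)=T(x+\zeta e_i)^2$ and to $H(x)=T(x)^2$. We get
\[
0=\zeta^2P_{2p}(\zeta)\equiv\sum_iT(\zeta e_i)^{2p}\equiv\Delta^p
\pmod{\mathfrak m},
\]
which is impossible because $\Delta$ is a unit of $\mathcal R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.higher}]
Apply Lemma~\ref{lem.moment} to the conjugate laws. By Lemma~\ref{lem.conj},
$u$ is bounded, $f$ is entire, and all derivatives of $u$ are bounded on $\R$.

The moment $\E T(\bX)^m$ is a polynomial $F_m(\kappa_2,\ldots,\kappa_{dm})$ in
the cumulants of the parent. It is homogeneous of weight $dm$ when $\kappa_j$
is given weight $j$. From
\[
F_m=T(\partial/\partial z)^m
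\exp\Big\{\sum_i\sum_{j\ge2}\kappa_jz_i^j/j!\Big\}\Big|_{z=0}
\]
we see that $\partial F_m/\partial\kappa_j=g_{m,j}$ at the point
$(1,0,0,\ldots)$. We also see that the coefficient of $\kappa_{2d}$ in $F_2$ is
$\sum T(e_i)^2>0$.

By Lemma~\ref{lem.conj}(a) and analytic continuation,
\begin{equation}
\label{constant}
F_m\big(K''(z),K'''(z),\ldots\big)=\E T(\bX)^m
\qquad\text{whenever }f(z)\ne0 .
\end{equation}
Let $\mathsf D$ be the derivation with $\mathsf D\kappa_j=\kappa_{j+1}$. Suppose
that $f(z)\neq0$ and $K''(z)\ne0$, and let $\rho^2=K''(z)$. Differentiating
\eqref{constant} and using homogeneity, we find that the sequence
$\kappa_j=K^{(j)}(z)/\rho^j$ solves
\begin{equation}
\label{system}
\kappa_2=1,\qquad \mathsf D^lF_m=0\quad(l,m\ge1).
\end{equation}

\smallskip\noindent
(a) When $\kappa_2=1$, the chain rule gives
\begin{equation}
\label{linear}
\mathsf D^lF_m=\sum_{j\ge2}g_{m,j}\,\kappa_{j+l}
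+(\text{terms of degree at least two in }\kappa_3,\kappa_4,\ldots).
\end{equation}
For a complex solution of \eqref{system}, put
$\delta=\max_{3\le j\le2d}|\kappa_j|$. The equations with $m=2$ express each
$\kappa_j$, $j>2d$, as a polynomial in $\kappa_3,\ldots,\kappa_{2d}$ without
constant term. Hence $|\kappa_j|\le C_j\delta$ for all $j\ge3$ when
$\delta\le1$.

Suppose that there is a sequence of solutions with $0<\delta\to0$. Along a
subsequence, $\kappa_j/\delta\to y_j$ for every $j\ge3$, and
$y=(y_3,y_4,\ldots)$ is not zero. By \eqref{linear},
$\sum_jg_{m,j}y_{j+l}=0$ for all $l,m\ge1$. In other words, $P_m(\mathsf S)y=0$
for all $m$, where $\mathsf S$ is the shift operator. By
Lemma~\ref{lem.coprime}, the $P_m$ generate the unit ideal of $\C[\zeta]$. So
$y=0$, a contradiction.

Thus there is $\varepsilon_T\in(0,1)$ such that $\delta<\varepsilon_T$ forces
$\delta=0$, and hence $\kappa_j=0$ for all $j\ge3$. Under condition (a), all
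derivatives of $K''$ therefore vanish at $z$, and $X$ is normal.

\smallskip\noindent
(b) We use the choice of base point familiar from the rescaling lemma of
\citet{Zalcman1975}. Off the zeros of $f$, put
\[
N(z)=\max_{2\le j\le2d}|K^{(j)}(z)|^{1/j}.
\]
By \eqref{constant} with $m=2$ and Lemma~\ref{lem.moment},
\begin{equation}
\label{lower}
N(z)\ge c\,\sigma,
\end{equation}
where $c>0$ depends only on $T$. Let the disc $|z-z_0|\le R$ be zero-free. Let
$z_1$ maximize $(R-|z-z_0|)N(z)$ over this disc, and call the maximum $2L$. By
\eqref{lower}, $2L\ge c\sigma R$.

Write $N_1=N(z_1)$. On the disc $|z-z_1|\le L/N_1$ we have $N\le2N_1$, so
$|K''|\le4N_1^2$. Cauchy's estimates give
\[
|K^{(j)}(z_1)|\le4(j-2)!\,L^{2-j}N_1^j,\qquad j=3,\ldots,2d .
\]
If $R=C_T/\sigma$ with $C_T$ large enough, the right sides are less than
$\varepsilon_TN_1^j$. Since $\varepsilon_T<1$, it follows that
$N_1=|K''(z_1)|^{1/2}$. Condition (a) then holds at $z_1$.

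\smallskip\noindent
(c) The limit of $u$ is finite. Since all derivatives of $u$ are bounded, they
tend to zero at the same end of the line. By \eqref{lower}, the limit of $u$ is
then positive. So condition (a) holds at some real point.
\end{proof}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem.conj}]
(a) For bounded Borel functions $\varphi$ and $\psi$,
\[
\E[\varphi(T(\bX))\psi(S)e^{\theta S}]
=\E\varphi(T(\bX))\;\E[\psi(S)e^{\theta S}].
\]
Divide by $f(\theta)^n$.

\smallskip\noindent
(b) By (a), every conjugate law satisfies \eqref{I}. It is therefore enough to
show that \eqref{I} implies $\E e^{\varepsilon|X|}<\infty$ for some
$\varepsilon>0$. We may assume that $X$ is unbounded and that $T$ depends on
$x_1$.

The leading coefficient of $T$ in $x_1$ is a non-zero polynomial in
$x_2,\ldots,x_n$. Since the support of $X$ is infinite, this coefficient is
bounded away from zero on a bounded set $J\subset\R^{n-1}$ with
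$\pi_0=\PP((X_2,\ldots,X_n)\in J)>0$. So there are $c,x_0>0$ such that
\begin{equation}
\label{jump}
|T(x)|\ge c|x_1|\quad\text{and}\quad\Big|\sum_ix_i\Big|\ge|x_1|-x_0
\qquad\text{if }|x_1|\ge x_0,\ (x_2,\ldots,x_n)\in J .
\end{equation}

We first use the tail comparison of \citet{Zinger1958}. Let $G(x)=\PP(|X|>x)$.
For $x\ge2x_0$, \eqref{jump} and independence give
\[
\pi_0G(x)\le\PP(|T(\bX)|>cx)\,\PP(|S|>x/2)
\le n\,\PP(|T(\bX)|>cx)\,G\big(x/(2n)\big).
\]
Hence $G(2nx)/G(x)\to0$, and all moments of $X$ are finite. In particular,
$\E|T(\bX)|<\infty$.

For $M\ge1$ and $0\le\theta\le1$, let $w(x)=\min\{e^{\theta|x|},M\}$ and
$g(\theta)=\E w(X)$. The weight $w$ is submultiplicative, and $g$ is Lipschitz
with $g\ge g(0)=1$. By \eqref{jump} and independence, for almost every
$\theta$,
\[
g'(\theta)\le\E[|X|w(X)]\le x_0g(\theta)+C\,\E[|T(\bX)|\,w(S)]
\le C\,g(\theta)^n ,
\]
with constants that do not depend on $M$. So $g\le2$ on an interval
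$[0,\varepsilon]$ that does not depend on $M$. Now let $M\to\infty$.

\smallskip\noindent
(c) If $X$ were bounded above, its conjugate laws would converge to a point
mass as $\theta\to\infty$. By (a), $T(\bX)$ would then be degenerate. So $X$ is
unbounded above, and $\mu(\theta)\to\infty$ if $\sup\Theta=\infty$. If
$\sup\Theta<\infty$, then $K(\theta)\to\infty$ at that end by (b), and again
$\mu(\theta)\to\infty$. The other end is treated in the same way.

\smallskip\noindent
(d) If $\mu'=u\le C$, then (c) forces $\Theta=\R$, so $f$ is entire. Moreover,
$\E_\theta e^{s(X-\mu)}\le e^{Cs^2/2}$ for all real $s$ and $\theta$. This
bounds every central moment, and hence every cumulant of order at least two,
uniformly in $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.rec}]
Fix $\varepsilon>0$. There is an integer $J$, depending only on $\varepsilon$
and $M$, with the following property. For all $\alpha\in\R^{M\times M}$ and
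$\beta\in\R^M$, some $j\in\{1,\ldots,J\}$ puts every entry of $j\alpha$ and of
$j^2\beta$ within $\varepsilon$ of $2\pi\Z$.

This is the usual consequence of van der Waerden's theorem. Divide the torus
into cubes of side at most $\varepsilon/2$, and colour the integer $l$ by the
cube that contains $(l\alpha,l^2\beta/2)$ modulo $2\pi$. For $J$ large,
$\{1,\ldots,J\}$ contains a monochromatic progression $l,l+j,l+2j$. The first
difference of $l\alpha$ along it is $j\alpha$, and the second difference of
$l^2\beta/2$ is $j^2\beta$.

By Dirichlet's approximation theorem, there are $y_0\ge1/\varepsilon$ and
$\gamma_0\in(2\Z)^M$ with $|\gamma_0+y_0\omega|<\varepsilon/J$. Choose $j$ for
$\alpha=y_0B$ and $\beta=y_0B\gamma_0$, and set
$(y,\gamma)=(jy_0,j\gamma_0)$. Then $y\ge1/\varepsilon$ and
$|\gamma+y\omega|<\varepsilon$, and the entries of $yB$ and $yB\gamma$ are
within $\varepsilon$ of $2\pi\Z$. Let $\varepsilon\to0$.
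\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.moment}]
We show that $\E T(\bX)^2\ge c_T\,\E(X-\E X)^{2d}$, which is stronger. If this
fails, translation invariance and homogeneity give a sequence of centred
parents with $\E X^{2d}=1$ and $\E T(\bX)^2\to0$. A subsequence converges
weakly to a centred law under which $T(\bX)=0$ almost surely. As noted in
Section~\ref{sec.higher}, such a law is degenerate. So $X\to0$ in probability
along the subsequence.

Suppose that $T(e_1)\ne0$. By homogeneity and compactness of the sphere,
\[
x_1^{2d}\le C\Big(T(x)^2+\max_{i\ge2}x_i^{2d}\Big).
\]
Take expectations on the event $\{\max_{i\ge2}|X_i|\le\eta\}$. This event is
independent of $X_1$, and its probability tends to one. In the limit we get
$1\le C\eta^{2d}$ for every $\eta>0$, which is absurd.
\end{proof}

\end{document}
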